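# On the Extra Bits Needed to Design Zero-Loss Distributed Quantizers in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much rate is lost when distributed quantizers for classification must be designed in polynomial time. Each of $K\ge2$ nodes observes one real feature. We are promised that a two-class training set can be quantized with zero classification loss at given rates, by encoders that assign each codeword to at most $r$ intervals. The goal is to find a zero-loss system whose alphabet at node $k$ is larger by at most a fixed rational factor $2^{\Delta_k}$. For fixed $K$ and $r$, assuming $\mathrm P\ne\mathrm{NP}$ and the Unique Games Conjecture, we prove that this can be done in polynomial time if and only if the Kraft-type inequality $r\sum_k2^{-\Delta_k}\le1$ holds. With equal overheads, the price is exactly $\log_2(Kr)$ bits per node. The lower bound holds even if the designer may output arbitrary encoders and, for $K\ge3$, even if the data are linearly separable. For two nodes and linearly separable data, the price is exactly $\log_2r$ bits per node, assuming only $\mathrm P\neq\mathrm{NP}$.

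## I. Introduction

A quantizer that feeds a classifier only has to preserve the class of its input. When the features are measured at separate nodes, each node must decide what to discard without seeing the other features. Hanna, Ezzeldin, Sadjadpour, Fragouli and Diggavi [1] posed the problem of learning such quantizers from a training set. To limit overfitting, they allowed each codeword to represent at most $r$ connected regions, called bins. They showed that optimal design is NP-hard, solved a restricted planar case, and proposed heuristics for the rest.

This leaves open how good any efficient design method can be. Suppose that a system with zero training loss exists at rates $R_1,\dots,R_K$. How many more bits must we spend to find one quickly? The answer could depend on the number of nodes, on $r$, on how the extra bits are shared, and on whether the classifier is linear.

**Contributions.** We determine all four dependencies for zero training loss, two classes, fixed $K\ge2$ and $r\ge1$, and one feature per node. Let $\Delta_k$ be the fixed number of extra bits at node $k$, with $2^{\Delta_k}$ rational. The lower bounds assume $\mathrm P\ne\mathrm{NP}$, and those marked UGC also assume the Unique Games Conjecture.

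- Polynomial-time design is possible exactly when $r\sum_k2^{-\Delta_k}\le1$ (UGC). The best approximation ratio for a common alphabet size is therefore $Kr$.
- For $K\ge3$, the answer is unchanged if the class is the sign of $x_1+\dots+x_K$ (UGC).
- For $K=2$ and linearly separable data, the condition becomes $\Delta_1,\Delta_2\ge\log_2r$. With equal overheads, separability thus saves one bit per node for two nodes and nothing for more (the comparison uses UGC).
- The bound extends to the rectangular-grid encoders produced by the greedy algorithm of [1], with several features per node (UGC).

The upper bounds come from a known rounding argument and a short dynamic program, and they use one bin per codeword. Our main contribution is the matching lower bounds. They show that, in the worst case, an efficient designer gains nothing from reusing codewords, although reuse can shrink the optimal alphabet by a factor of $r$.

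**Paper Organization.** Section II discusses earlier work and Section III defines the problem. Section IV states the results and gives the algorithms. The appendices contain the reductions.

## II. Related Work

**Quantization for classification.** The hardness results of [1] cover single-bin encoders, and multi-bin encoders when one feature is sent unquantized. Its exact planar algorithm requires both nodes to use the same boundaries. Severo, Domanovitz and Khisti [2] give a faster regularized heuristic for linear classifiers. We revisit one claim of [1] in Remark 2.

**Separating points by axis-parallel lines.** For $r=1$ our problem is optimal discretization with one budget per axis. Călinescu, Dumitrescu, Karloff and Wan [3] gave a $d$-approximation in dimension $d$ and proved APX-hardness in the plane. Their rounding, like that of Gaur, Ibaraki and Krishnamurti [4], underlies Lemma 1. Later work concerns parameterized and exact algorithms [5], [6].

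**Geometric stabbing.** The closest lower bound is due to Elbassioni, Gajjala and Ray [7]. Using the framework of [8], they show that stabbing given cubes in $\mathbb R^d$ by axis-parallel hyperplanes is Unique-Games-hard to approximate within $d-\varepsilon$. Periodic cuts with a hidden offset, and arcs that together cover a circle, appear in their proof and in ours. In their problem the boxes can be chosen freely, whereas in a dataset every pair of points of opposite classes creates a box. Their result also has no counterpart of codeword reuse, unrestricted encoders or linear separability. Most of our construction deals with these issues.

**Hardness of approximation.** Lemma 5 follows the method of Dinur and Safra [9] and Khot and Regev [10], which combines the Margulis–Russo formula with Friedgut's theorem. Lemma 3 is standard list decoding, and Lemma 4 is the inner-product extractor of Chor and Goldreich [11]. A proof of Khot's Unique Games Conjecture [12] has been announced in [13]. We keep the conjecture as an explicit hypothesis; granting [13], our lower bounds need only $\mathrm P\ne\mathrm{NP}$.

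## III. Notation and Problem Formulation

We write $[m]=\{1,\dots,m\}$. A dataset $\mathcal T$ consists of $N$ points of $\mathbb Q^K$, each of class $0$ or $1$. It is *linearly separable* if a hyperplane strictly separates the classes.

Node $k$ applies an encoder $\mathcal E_k$ to the coordinate $x_k$. The *size* of an encoder is its number of codewords, and its rate is the base-2 logarithm of its size. An encoder is *$r$-bin* if the preimage of each codeword is a union of at most $r$ intervals.

A system $(\mathcal E_1,\dots,\mathcal E_K)$ is *lossless* if any two training points of different classes receive different codewords from at least one node. By [1, Lemma 1], this is the condition for the optimal decoder to have zero empirical loss, provided that the classifier can output both classes.

**Definition 1.** Fix $K$, $r$ and rational numbers $\alpha_k=2^{\Delta_k}\ge1$. The vector $\alpha$ is *achievable* if some polynomial-time algorithm solves the following problem. The input is $\mathcal T$ and integers $M_1,\dots,M_K$ for which a lossless $r$-bin system of sizes at most $M_k$ exists. The output is a lossless system of sizes at most $\alpha_kM_k$.

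**Remark 1.** The output encoders may be arbitrary tables on the training coordinates. This only strengthens the lower bounds. Our algorithms output single-bin encoders, so the results are the same if the output must be $r$-bin.

## IV. On the Rate Overhead of Polynomial-Time Design

Our main result is stated in terms of the inequality

$$\sum_{k=1}^K\frac r{\alpha_k}\le1. \tag{1}$$

**Theorem 1.** Fix $K\ge2$ and $r\ge1$, and assume $\mathrm P\ne\mathrm{NP}$.

(a) Under the UGC, $\alpha$ is achievable for arbitrary datasets if and only if (1) holds.

(b) Under the UGC, for $K\ge3$, $\alpha$ is achievable for linearly separable datasets if and only if (1) holds.

(c) For $K=2$, $\alpha$ is achievable for linearly separable datasets if and only if $\alpha_1,\alpha_2\ge r$.

The "if" directions need no complexity assumption.

### A. Design by rounding

**Lemma 1.** If (1) holds, then $\alpha$ is achievable with single-bin encoders.

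*Proof.* A *gap* on axis $k$ is the space between two consecutive distinct training coordinates. Let $I_k(p,p')$ be the set of gaps between $p_k$ and $p'_k$. Find numbers $\nu_{k,g}\ge0$ such that

$$\sum_g\nu_{k,g}\le rM_k-1,\qquad \sum_k\sum_{g\in I_k(p,p')}\nu_{k,g}\ge1$$

for all $k$ and all $p,p'$ of opposite classes. This linear program is feasible: take the indicators of the gaps across which the promised encoders change value.

Put $t_k=\alpha_k/r\ge1$. Scan axis $k$, and cut each gap at which the integer part of the running sum of $t_k\nu_{k,g}$ increases. This makes at most $t_k(rM_k-1)\le\alpha_kM_k-1$ cuts. Since $\sum_k1/t_k\le1$, each pair $p,p'$ of opposite classes has a node $k$ at which $I_k(p,p')$ has mass at least $1/t_k$. That node separates the pair. ∎

### B. Hardness of using fewer bits

**Theorem 2.** Assume the UGC, and fix $K\ge2$, $r\ge1$, $\varepsilon>0$ and $C\ge1$. Given $\mathcal T$ and $M$, it is NP-hard to distinguish the following cases.

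- *Yes:* there is a lossless $r$-bin system with all sizes at most $M$.
- *No:* every lossless system with sizes $M'_1,\dots,M'_K\le CM$ satisfies $\sum_k rM/M'_k\le1+\varepsilon$.

For $K\ge3$, this holds even when the class of every point is given by the sign of $x_1+\dots+x_K\neq0$. For $r=1$, the condition $M'_k\le CM$ can be dropped.

The proof is in Appendix B. In outline, the intended system cuts each axis with period $Q$ and reuses each codeword $r$ times. Both the offsets of the cuts and the pattern of reuse encode a solution of a unique game.

One family of tests shows that, without such a solution, almost no codeword can be reused. A second family shows that the mean bin lengths at the $K$ nodes then sum to at most about $Q$. These two facts give (1).

**Remark 2.** With equal $\alpha_k$, Lemma 1 and Theorem 2 give the threshold $Kr$ for approximating the least common alphabet size. At zero loss, the threshold for problems (P3′) and (P4′) of [1] is therefore $2$ under the UGC. Problem (P4′) has a third feature of rate zero, and is equivalent to (P3′) by the lifting in [1].

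Theorem 1 of [1] asserts conditional hardness within $O(N^{1/2-\epsilon})$ for these two problems, by an argument at zero loss. In that regime the assertion conflicts with the factor-2 algorithm. The reduction there has optimum $3|V_1|-W$, where $W$ is a biclique size, and approximating this difference does not approximate $W$. This does not affect exact NP-hardness.

### C. Linear classifiers in 2D

We first remove the common-boundary restriction from the dynamic program of [1].

**Lemma 2.** For linearly separable planar data and any $M_1,M_2$, a single-bin system of sizes at most $M_1,M_2$ with minimum empirical loss can be found in polynomial time.

*Proof.* Find a strictly separating line that is not parallel to an axis, and change each coordinate affinely so that the line is $x_1=x_2$. It suffices to use intervals $(a,b]$ whose endpoints are training coordinates or $\pm\infty$. The number of errors in a cell $I\times J$ is its number of minority points, which is zero if $I\cap J=\emptyset$.

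List the intersecting pairs $(I,J)$ from left to right. The successor of a pair replaces the interval that ends first, or both if they end together, by an interval that starts at that endpoint. Conversely, every such sequence running from $-\infty$ to $+\infty$ on both axes comes from two partitions. We therefore seek a shortest path in an acyclic graph whose $O(N^6)$ vertices record $(I,J)$ and the two numbers of intervals used so far. ∎

**Theorem 3.** Fix $r\ge2$, $\varepsilon>0$ and $C\ge1$. Given $M$ and a planar dataset whose classes are strictly separated by $x_1=x_2$, it is NP-hard to distinguish the following cases.

- *Yes:* there is a lossless $r$-bin system with both sizes at most $M$.
- *No:* every lossless system with $M'_2\le CM$ has $M'_1\ge(r-\varepsilon)M$.

The proof, in Appendix C, does not use the UGC.

*Proof of Theorem 1.* Lemma 1 gives achievability in (a) and (b). For (c), give each bin of the promised system its own codeword. The result is a lossless single-bin system of sizes at most $rM_k$, and Lemma 2 finds such a system.

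If (1) fails, apply Theorem 2 with $C=\max_k\alpha_k$ and $1+\varepsilon<\sum_kr/\alpha_k$. Run the supposed algorithm with all $M_k=M$ for its allotted time, and check its output. The output is valid in the Yes case and cannot be valid in the No case. Theorem 3 gives the converse of (c) in the same way, after exchanging the nodes if necessary. ∎

### D. Rectangular-grid encoders

The greedy algorithm of [1] allows $d_k$ features at node $k$ and produces a *grid encoder*. This is a product of single-bin encoders, one per feature, and its size is the product of their sizes.

**Corollary 1.** Assume $\mathrm P\ne\mathrm{NP}$ and the UGC. Fix the $d_k$ with $d=\sum_kd_k\ge2$, and fix rational $\beta_k\ge1$. If both the promised and the output encoders are grids, the factors $\alpha_k=\beta_k^{d_k}$ are achievable if and only if $\sum_kd_k/\beta_k\le1$.

*Proof.* For achievability, try the at most $N^d$ choices of per-feature sizes that respect the budgets. Apply Lemma 1 with $r=1$ and one node per feature to a choice whose linear program is feasible.

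For the converse, use Theorem 2 with $d$ nodes and $r=1$, and group the features with budgets $M^{d_k}$. If the sizes $M'_f$ at node $k$ have product at most $(\beta_kM)^{d_k}$, then $\sum_fM/M'_f\ge d_k/\beta_k$ by the AM–GM inequality. Summing over $k$ excludes such an output in the No case, for small $\varepsilon$. ∎

## V. Conclusions

Under the stated complexity assumptions, the worst-case cost of efficient zero-loss design with one feature per node is described by a single inequality. Neither unrestricted output encoders nor, with three or more nodes, a linear class boundary relaxes it. Our results concern fixed $K$ and $r$, finite rates and zero training loss. They do not address positive loss or performance outside the training set.

## Appendix A. Games and Auxiliary Lemmas

A *game* has vertex sets $U,V$ of equal size $n$, a label set $[L]$, and a distribution on triples $(u,v,\pi)$ with $\pi:[L]\to[L]$. Under this distribution, $u$ and $v$ are each uniform. The triples in the support are the *constraints*. The game is *unique* if every $\pi$ is a bijection. A labeling $\ell$ satisfies $(u,v,\pi)$ if $\pi(\ell(u))=\ell(v)$.

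The game is *$\zeta$-complete* if some labeling satisfies all constraints with $u\in U_0$, for a set $U_0\subseteq U$ of size at least $(1-\zeta)n$. It is *$\zeta$-sound* if every labeling satisfies a random constraint with probability at most $\zeta$.

Let $\mu_p$ be the law of a subset of $[L]$ that contains each element independently with probability $p$. For a Boolean function $f$ on such subsets, put
$$\mathrm{Inf}_p(f)=\sum_{b\in[L]}\mu_p\{A:f(A\cup\{b\})\ne f(A\setminus\{b\})\}.$$
We use three known facts.

**(F1)** For every $\zeta>0$ there is $L$ for which it is NP-hard to distinguish $\zeta$-complete from $\zeta$-sound games [14], [15]. Under the UGC, this holds for unique games [10, Section 3].

To obtain our normalization from the usual left-regular bipartite form, replace each vertex by as many twins as its degree. Then draw an edge and independent uniform twins of its ends. Completeness is preserved. Soundness is preserved by giving each original vertex the label of a random twin.

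**(F2)** If $f$ is decreasing, then $\mathrm{Inf}_p(f)=-\frac d{dp}\mathbb E_{\mu_p}f$ [16]. Hence $\int_0^1\mathrm{Inf}_p(f)\,dp\le1$.

**(F3)** For all $Q$ and $\eta>0$ there is $m$, independent of $L$, with the following property [17]; see also [9]. If $p\in[1/Q,1-1/Q]$ and $\mathrm{Inf}_p(f)\le1/\eta$, then $f$ agrees with a Boolean function of at most $m$ coordinates outside a set of $\mu_p$-measure at most $\eta$.

**Lemma 3.** In a $\zeta$-sound game, let the lists $\Lambda_v\subseteq[L]$, $v\in V$, have mean size $d$. Let $U'$ be the set of $u$ that have a label $b$ with $\pi(b)\in\Lambda_v$ for all constraints $(u,v,\pi)$. Then $|U'|/n\le\sqrt{d\zeta}$.

*Proof.* Give each $u\in U'$ such a label, and each $v$ a uniform label from its list. Soundness gives $\mathbb E[\mathbf 1_{U'}(u)/|\Lambda_v|]\le\zeta$, with $0/0=0$. By Cauchy–Schwarz, $(|U'|/n)^2\le\zeta\,\mathbb E|\Lambda_v|$. ∎

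**Lemma 4.** Let $q$ be prime, $T=q^4$ and $1\le|\Gamma|\le q$, and let $S,H$ be multiples of $T$. There is an efficiently computable map $\chi:[S]\times[H]\to\Gamma$ with the following property. If, for every $\gamma\in\Gamma$, the map $\chi$ omits $\gamma$ on a rectangle $X_\gamma\times Y_\gamma$, then these rectangles together cover at most a fraction $1/q$ of $[S]\times[H]$.

*Proof.* By tiling, assume $S=H=T$, and identify $[T]$ with $\mathbb F_q^4$. Let $\chi$ be the inner product followed by a surjection $\mathbb F_q\to\Gamma$. If the inner product omits $c$ on $X\times Y$, then
$$\sum_{t\in\mathbb F_q}\ \sum_{(s,h)\in X\times Y}e^{2\pi\mathrm i\,t(\langle s,h\rangle-c)/q}=0.$$
The term $t=0$ equals $|X||Y|$. By Cauchy–Schwarz and Parseval, every other term has modulus at most $q^2\sqrt{|X||Y|}$. Thus $|X||Y|\le q^6=T^2/q^2$. Sum over $\gamma$. ∎

An *arc* of size $t\in\{0,\dots,Q\}$ is a set $\{j+1,\dots,j+t\}\subseteq\mathbb Z_Q$. For $\xi\in\mathbb Z_Q^L$, put $\xi^{-1}(J)=\{b:\xi_b\in J\}$. For uniform $\xi$, this set has law $\mu_{|J|/Q}$.

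**Lemma 5.** For every $Q\ge3$ there is $\zeta_Q>0$ such that the following holds in every $\zeta_Q$-sound unique game. For each $u\in U$, let $\mathcal F_u$ be a nonempty down-closed family of subsets of $[L]$. For $v\in V$, put
$$\mathcal F_v=\{\pi(A):(u,v,\pi)\text{ is a constraint},\ A\in\mathcal F_u\}.$$
Let $\lambda(u,\xi)$ be the largest size of an arc $J$ with $\xi^{-1}(J)\in\mathcal F_u$. Let $\rho(v,\xi)$ be the largest $t$ such that *every* arc $J$ of size $t$ has $\xi^{-1}(J)\in\mathcal F_v$. Then $\mathbb E\rho\ge\mathbb E\lambda-4$, for uniform $u$, $v$ and $\xi$.

*Proof.* Let $f_u$ be the indicator of $\mathcal F_u$, and put $g_v(A)=\mathbb E[f_u(\pi^{-1}A)\mid v]$. Then $g_v$ is decreasing, and it is positive exactly on $\mathcal F_v$. Define
$$W_v=\int_{1/Q}^{1-1/Q}\mathrm{Var}_{\mu_p}(g_v)\,dp.$$
Take $\eta=Q^{-7}/12$, take $m\ge1$ from (F3), and set $\zeta_Q=Q^{-7}/(2m^2)$.

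*Step 1: $\mathbb EW_v\le Q^{-7}$.* Fix $p\in[1/Q,1-1/Q]$. Call $u$ tame if $\mathrm{Inf}_p(f_u)\le1/\eta$. Let $D_u$ be the coordinate set given by (F3) for tame $u$, and let it be empty otherwise.

Draw $v$, and then two conditionally independent constraints $(u,v,\pi)$ and $(u',v,\pi')$. The sets $\pi(D_u)$ and $\pi'(D_{u'})$ meet with probability at most $m^2\zeta_Q$. Otherwise, labeling $u$ randomly from $D_u$ and $v$ randomly from $\pi'(D_{u'})$ would contradict soundness.

If both vertices are tame and these sets are disjoint, the approximating functions are independent. The covariance of $f_u\circ\pi^{-1}$ and $f_{u'}\circ\pi'^{-1}$ is then at most $4\eta$. It is always at most $1$. Markov's inequality for the non-tame vertices gives
$$\mathbb E_v\mathrm{Var}_{\mu_p}(g_v)\le4\eta+m^2\zeta_Q+2\eta\,\mathbb E_u\mathrm{Inf}_p(f_u).$$
Integrating and using (F2), we get $\mathbb EW_v\le6\eta+m^2\zeta_Q=Q^{-7}$.

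*Step 2: comparing $\lambda$ and $\rho$.* Let $t_v$ be the largest integer $t\le Q$ with $\mathbb E_{\mu_{t/Q}}g_v\ge Q^{-2}$. It exists because $g_v(\emptyset)=1$. Given $v$, a union bound over arcs of size $t_v+1$ shows that $\lambda(u,\xi)>t_v$ with probability at most $1/Q$. Hence $\mathbb E\lambda\le\mathbb Et_v+1$.

Suppose $t_v\ge3$, and let $p\in[(t_v-2)/Q,(t_v-1)/Q]$. Monotonicity and Chebyshev's inequality give
$$\mu_{(t_v-2)/Q}\{g_v=0\}\le\mu_p\{g_v=0\}\le Q^4\,\mathrm{Var}_{\mu_p}(g_v).$$
Averaging over $p$ bounds the left side by $Q^5W_v$. A union bound over the $Q$ arcs of size $t_v-2$ then gives
$$\mathbb E_\xi\,\rho(v,\xi)\ge t_v-2-Q^7W_v.$$
This is trivial when $t_v\le2$. So $\mathbb E\rho\ge\mathbb Et_v-3\ge\mathbb E\lambda-4$. ∎

## Appendix B. Proof of Theorem 2

Choose $Q>10$ with $(Q+6K)/(Q-10)\le1+\varepsilon$. Take a unique game from (F1) with
$$\zeta=\min\{\zeta_Q,\ 1/(rQ^2),\ 1/(8CQ^3)\},$$
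and a prime $P>\max(L,r)$. Node indices are cyclic, so node $K+1$ is node $1$.

### A. The positions on each axis

We use the following runs of consecutive positions.

- A *block* has $Q^2$ positions, numbered in increasing order.
- A *unit* has $nQ^L$ blocks, indexed by $(a,\xi)$ with $\xi\in\mathbb Z_Q^L$. Here $a\in U$ at nodes $k<K$, and $a\in V$ at node $K$.
- A *replica* has $nrP$ units, indexed by $(u,i,y)\in U\times[r]\times\mathbb Z_P$. It contains $w=n^2rPQ^{L+2}$ positions. All replicas at a node have the same internal order.
- A *checker* has $nL$ positions, indexed by $(v,b)\in V\times[L]$.
- A *marker* is a single position.

Take a prime $q\in[w^{2K},2w^{2K}]$, and put
$$T=q^4,\quad Z=(T-1)w,\quad S=ZT,\quad N_0=Sw,$$
$$M_0=\frac{N_0}{rQ},\quad H=\frac{M_0}{nQ}=SnPQ^L,\quad M=M_0+8nH=\Big(1+\frac8Q\Big)M_0.$$
Each node has $S$ replicas, $H$ checkers and $S+H$ markers. The checker positions, followed by the markers, occupy successive positive multiples of $2KN_0$.

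The replicas of node $K$ occupy $0,1,\dots,N_0-1$. If $K=2$, so do those of node 1.

If $K\ge3$, divide the replicas of each of nodes 1 and 2 into $Z$ *clusters* of $T$ replicas, numbered from $0$ to $Z-1$. Place them as follows:

- cluster $\sigma$ of node 1 inside $\big(-\sigma(Z+1)-\tfrac1K,\,-\sigma(Z+1)\big)$;
- cluster $\tau$ of node 2 inside $\big(-\tau-\tfrac1K,\,-\tau\big)$;
- all replicas of nodes $3,\dots,K-1$ inside $\big(-\tfrac1K,0\big)$.

Since $N_0=Z(Z+w)$, all replicas lie in $(-N_0,N_0)$.

Two positions of a replica are *near* if they lie in one block and their numbers differ by less than $Q$. A position is near itself. Two positions are *aligned at $u$ with slope $b\in[L]$* if they lie in units $(u,i,y)$ and $(u,i',y')$ with $i\ne i'$ and $y'-y=(i'-i)b$ in $\mathbb Z_P$. The slope is unique when it exists.

### B. The dataset

**Marker points.** Assign a different marker $m$ of node $k+1$ to each replica or checker $B$ of node $k$. For every position $z$ in $B$, or in a replica or checker to the right of $B$, add a point with $x_k=z$ and $x_{k+1}=m$. Its class is $0$ if $z\in B$ and $1$ otherwise.

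If $K\ge3$, set each other coordinate to $-(\theta+m)/(K-2)$, where $\theta$ lies between $B$ and the next position. The coordinate sum is $z-\theta$, which has the required sign.

**Sharing tests.** A sharing test is a tuple $(z,z',c,c')$, with $z,z'$ in a replica and $c,c'$ in a checker, of one of two kinds:

1. $z,z'$ are neither near nor aligned, and $c=c'$;
2. $z,z'$ are aligned at $u$ with slope $b$, $c=(v,\pi(b))$ for some constraint $(u,v,\pi)$, and $c'\ne c$.

There are at most $w^2(nL)^2\le q$ such tests. For each replica $s$ of node $k$ and each checker $h$ of node $k+1$, place the test $\chi(s,h)$ given by Lemma 4. That is, add two points with $(x_k,x_{k+1})=(z,c)$ and $(z',c')$, taken in $s$ and $h$.

The sums $z+c$ and $z'+c'$ differ, because either $c=c'$ and $z\neq z'$, or $|c-c'|>|z-z'|$. The point with the larger sum gets class $1$ and the other gets class $0$. If $K\ge3$, set each other coordinate of both points to $-(z+c+z'+c')/(2(K-2))$. The two full coordinate sums then have the required signs.

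The extra coordinates of marker points and sharing tests are all less than $-N_0$.

**Covering tests.** A near pair with numbers $j\le j'$ in block $(a,\xi)$ has *arc* $\{j+1,\dots,j'\}\subseteq\mathbb Z_Q$ and *trace* $\xi^{-1}(\{j+1,\dots,j'\})$.

A covering test consists of one near pair $z_k\le z'_k$ in a replica of each node $k$. Suppose the pairs lie in blocks of $u_1,\dots,u_{K-1},v$ and have traces $A_1,\dots,A_K$. We require that, for some constraints $(u_k,v,\pi_k)$,
$$A_K\cup\bigcup_{k<K}\pi_k(A_k)=[L]. \tag{2}$$
There are at most $w^{2K}\le q$ such tests. Placing one in given replicas adds $(z_1,\dots,z_K)$ with class $0$ and $(z'_1,\dots,z'_K)$ with class $1$. Whenever a set of tests below is empty, nothing is placed.

For a replica position $z$ of node $K$, let $\Gamma_z$ be the set of covering tests whose last pair, taken in the replica of $z$, satisfies $z_K\le z<z'_K$ or $z_K=z'_K=z$.

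If $K=2$, apply Lemma 4 to the set of all covering tests, and place $\chi(s_1,s_2)$ in every pair of replicas $(s_1,s_2)$.

If $K\ge3$, associate with the clusters $(\sigma,\tau)$ the position
$$z=\sigma(Z+1)+\tau$$
of node $K$. Different pairs of clusters give different positions. Apply Lemma 4 to $\Gamma_z$. For all replicas $s_1$ in $\sigma$ and $s_2$ in $\tau$, and all replicas $s_3,\dots,s_{K-1}$, place $\chi(s_1,s_2)$ in these replicas and the replica of $z$.

For both points of this test, the first $K-1$ coordinates sum to a number in $(-z-1,-z)$. If $z_K\le z<z'_K$, the full sums therefore have the required signs. If $z_K=z'_K$, then (2) forces $z_k<z'_k$ for some $k<K$. In that case, replace the last coordinate of both points by minus the average of the two partial sums. This value lies in $(z,z+1)$ and again gives the required signs.

The construction has size polynomial in $n$, and for $K\ge3$ the dataset is separated by $x_1+\dots+x_K=0$.

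### C. The Yes case

Let $\ell$ and $U_0$ witness completeness. Cut at the ends of every block. Inside block $(a,\xi)$, cut between numbers $j-1$ and $j$ whenever $j\equiv\xi_{\ell(a)}\pmod Q$. If $a\in U\setminus U_0$, cut everywhere instead. All units of a node are cut alike, each into at most
$$nQ^L(Q+1+\zeta Q^2)\le nQ^L(Q+2)$$
pieces.

In each replica, for $u\in U_0$ and $y\in\mathbb Z_P$, let the $r$ units $(u,i,y+i\ell(u))$, $i\in[r]$, share their codewords piece by piece. Reuse codewords nowhere else. The replicas then need at most $(1+\zeta r)(1+2/Q)M_0\le M_0+3nH$ codewords.

In each checker, give a private codeword to each position $(v,\ell(v))$ and to each of the at most $n+1$ remaining runs. Give a private codeword to each marker and to the ray $(-\infty,-N_0]$. These require at most $(2n+1)H+S+H+1\le5nH$ codewords.

Extend the pieces to intervals that partition $\mathbb R$, with the replica pieces covering $(-N_0,N_0)$. The result is an $r$-bin system with all sizes at most $M$.

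A codeword identifies its replica, checker or marker, or the ray. Hence the codewords of a point identify it as a marker point or as a point of a particular placed test:

- Marker points are exactly those with a marker coordinate. The marker identifies $k$ and $B$, and the codeword at node $k$ then determines the class.
- Any other point with a checker coordinate belongs to a sharing test, identified by $k$, $s$ and $h$.
- The remaining points belong to covering tests. Such a test is identified by the replicas at nodes $1,\dots,K-1$, or at both nodes if $K=2$.

It remains to separate the two points of each test. Two replica positions with equal codewords are near, or are aligned at some $u\in U_0$ with slope $\ell(u)$. This settles sharing tests of the first kind. In a test of the second kind, if $z,z'$ have equal codewords, then $c=(v,\ell(v))$. This position has a private codeword, so it is separated from $c'$.

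For a covering test, apply (2) to $\ell(v)$. If $\ell(v)\in A_K$, node $K$ separates the points. Otherwise $\ell(v)\in\pi_k(A_k)$ for some $k<K$, so $z_k<z'_k$. Then either $u_k\notin U_0$, or $\ell(u_k)\in A_k$ because $\pi_k$ is a bijection. In both cases node $k$ separates the points.

### D. The No case

Consider a lossless system of sizes $M'_k\le CM\le2CM_0$.

A test *collides* in given replicas or checkers if every node involved gives equal codewords to its two positions there. This makes sense whether or not the test was placed there. A test cannot collide where it was placed. As two of the replicas or checkers vary, the choices at which a fixed test collides form a rectangle. By Lemma 4, for a uniform choice, no test from the relevant set collides with probability at least $1-1/q$.

**Step 1: codewords are rarely reused.** By the marker points, the different replicas and checkers of a node use disjoint sets of codewords.

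Fix $k$. Call a checker position of node $k+1$ *isolated* if no other position in that checker has its codeword. Let checker $h$ have $nd_h$ isolated positions. They all use different codewords, so
$$\mathbb E_h\,d_h\le\frac{2CM_0}{nH}=2CQ.$$

Suppose that no sharing test collides in $(s,h)$. Then positions of replica $s$ with equal codewords are near or aligned. If they are aligned at $u$ with slope $b$, then $(v,\pi(b))$ is isolated in $h$ for every constraint $(u,v,\pi)$. By Lemma 3, this happens for at most a fraction $\sqrt{d_h\zeta}$ of the vertices $u$.

Call a unit *clean* if each of its positions is near every replica position that has the same codeword. Averaging over $(s,h)$, the fraction of units at node $k$ that are not clean is at most
$$\frac1q+\sqrt{2CQ\zeta}\le\frac1Q. \tag{3}$$
If $r=1$, there are no aligned pairs. The fraction is then at most $1/q$ whatever the sizes $M'_k$. The bound $M'_k\le CM$ is not used again.

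**Step 2: few codewords force long bins.** For a replica position $z$, consider the near pairs $z'\le z<z''$ with equal codewords. Let $\mathrm{sp}(z)$ be the largest size of their arcs, or $0$ if there is no such pair. Let $\overline{\mathrm{sp}}_k$ be the mean of $\mathrm{sp}$ over the $N_0$ replica positions of node $k$.

Suppose a codeword occupies $\kappa$ positions of a clean unit. All of them except the last have $\mathrm{sp}\ge\kappa-1$, so they contribute at least $(\kappa-1)^2\ge\kappa^2-2\kappa$. By (3) and Cauchy–Schwarz,
$$\overline{\mathrm{sp}}_k\ge\Big(1-\frac1Q\Big)^2\frac{N_0}{M'_k}-2\ge(Q-10)\frac{rM}{M'_k}-2. \tag{4}$$

**Step 3: bins cannot be long at all nodes.** Let $\omega$ be a unit of a node $k<K$. Let $\mathcal F_u$ consist of all subsets of traces of near pairs with equal codewords in the blocks $(u,\cdot)$ of $\omega$. Lemma 5 gives functions $\lambda_\omega$ and $\rho_\omega$. Since $\lambda_\omega(u,\xi)\ge\mathrm{sp}(z)$ for every $z$ in block $(u,\xi)$ of $\omega$, we obtain
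$$\mathbb E_{\omega,v,\xi}\,\rho_\omega(v,\xi)\ge\overline{\mathrm{sp}}_k-4. \tag{5}$$

Let $z$ be a position of node $K$ in block $(v,\xi)$, and let $\omega_k$ be a unit of node $k$ for each $k<K$. Put
$$Y=\mathrm{sp}(z)+\sum_{k<K}\rho_{\omega_k}(v,\xi).$$
We claim that if $Y\ge Q$, then some test of $\Gamma_z$ collides in the corresponding replicas.

Take a pair that attains $\mathrm{sp}(z)$, or the pair $(z,z)$ if $\mathrm{sp}(z)=0$. Its arc, together with suitable arcs $J_k$ of sizes $\rho_{\omega_k}(v,\xi)$, covers $\mathbb Z_Q$. By the definition of $\rho$, we have $\xi^{-1}(J_k)\subseteq\pi_k(A_k)$ for some constraint $(u_k,v,\pi_k)$. Here $A_k$ is the trace of a near pair with equal codewords in a block $(u_k,\cdot)$ of $\omega_k$. These $K$ pairs satisfy (2), which proves the claim.

If $K=2$, choose $z$ and $\omega_1$ independently and uniformly. If $K\ge3$, choose $\sigma,\tau$ independently and uniformly, and put $z=\sigma(Z+1)+\tau$. Then choose $\omega_1$ uniformly in cluster $\sigma$, $\omega_2$ uniformly in cluster $\tau$, and the other units uniformly.

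In both cases, Lemma 4 and the claim give $\Pr[Y\ge Q]\le1/q$. Since $Y\le KQ$, it follows that $\mathbb EY\le Q+1$.

The pair $(v,\xi)$ is uniform and independent of each single $\omega_k$. This is clear for $K=2$. For $K\ge3$, the pair is determined by $z\bmod w$, and $z\equiv\sigma+\tau\pmod w$ because $w$ divides $Z$. This residue is uniform given $\sigma$, and also uniform given $\tau$. So (5) applies to each term of $Y$ with $k<K$.

Finally, $z$ is uniform on at least a fraction $Z^2/N_0=1-1/T$ of the replica positions of node $K$. Hence $\mathbb E\,\mathrm{sp}(z)\ge\overline{\mathrm{sp}}_K-Q/T\ge\overline{\mathrm{sp}}_K-1$. Together these bounds give
$$\sum_k\overline{\mathrm{sp}}_k\le Q+4K.$$
With (4), we conclude that
$$\sum_k\frac{rM}{M'_k}\le\frac{Q+6K}{Q-10}\le1+\varepsilon.\qquad∎$$

## Appendix C. Proof of Theorem 3

Choose $Q\ge4r$ with $r(1-1/Q)/(1+4r/Q)\ge r-\varepsilon$. Take a game from (F1), not necessarily unique, with $\zeta=1/(8CQ^3)$. Let $P>\max(L,r,Q)$ be prime.

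A unit is now a single position. A replica therefore has $w=nrP$ positions $(u,i,y)$, and "near" means equal. Checkers, alignment and sharing tests are defined as in Appendix B. Take a prime $q\in[w^4,2w^4]$, and put
$$T=q^4,\quad S=QT,\quad H=PT,\quad M_0=SnP=QnH,\quad M=M_0+4rnH.$$

### A. The dataset

Node 1 has $S$ replicas, which are now interleaved. *Window* $(i,s)$ consists of the $nP$ positions of replica $s$ with second index $i$. Place the windows on the line in lexicographic order of $(i,s)$. The windows $(i,\cdot)$ form *layer* $i$.

We add the following positions and points. No position of node 1 coincides with one of node 2. Every point has class $1$ if $x_1>x_2$, and class $0$ otherwise.

1. Between any two consecutive positions of a window, node 2 has a *row*. Pair the row with every position of that window.
2. Just after window $(i,s)$, node 2 has a marker. Pair it with every position of that window, and with every later window position outside replica $s$.
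3. Between layers $i$ and $i+1$, node 2 has $H$ checkers. Just after each of them, node 1 has a marker. Pair this marker with every position of that checker and of the later checkers between the same two layers.
4. Let $\Gamma_i$ be the set of sharing tests with $z$ in layer $i$ and $z'$ in a later layer. For each replica $s$ and each checker $h$ between layers $i$ and $i+1$, add the points $(z,c)$ and $(z',c')$ of the test $\chi(s,h)\in\Gamma_i$. Their classes are $0$ and $1$, respectively.

### B. The Yes case

At node 1, let the positions $(u,i,y+i\ell(u))$, $i\in[r]$, of a replica share a codeword for each $u\in U_0$ and $y\in\mathbb Z_P$. Give all other positions private codewords. The size is at most $(1+\zeta r)M_0+rH\le M$.

At node 2, let the $j$th rows of windows $(i,s)$ and $(i',s')$ share a codeword when $s-i\equiv s'-i'\pmod S$. Treat markers and checkers as in Appendix B. The size is at most $M_0+rS+3rnH\le M$. Both encoders are $r$-bin.

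The codewords of a point reveal which of the four items produced it.

- In item 1, node 1 reveals $s$, and node 2 reveals $j$ and $s-i\bmod S$. Since $S\ge r$, this determines the window. Codewords within a window are distinct, so it also determines the point.
- In item 2, the marker and the replica determine the class.
- In item 3, the marker and the checker determine the class.
- In item 4, the replica and the checker identify the test, and its two points are separated as in Appendix B.

So the system is lossless.

### C. The No case

Consider a lossless system with $M'_2\le CM\le2CM_0$. By item 1, the positions within a window have distinct codewords. By item 2, different replicas use disjoint codewords. By item 3, so do different checkers between the same two layers. The mean of $d_h$ over those checkers is therefore at most $2CM_0/(nH)=2CQ$.

Fix $i<r$. By Lemma 4, with probability at least $1-1/q$ no test of $\Gamma_i$ collides in $(s,h)$. Suppose this holds, and that $(u,i,y)$ in replica $s$ shares its codeword with a later window position. That position lies in a later layer of the same replica. The two are then aligned at $u$ with some slope $b$, and $(v,\pi(b))$ is isolated in $h$ for every constraint $(u,v,\pi)$.

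By Lemma 3, the fraction of positions in layer $i$ that share a codeword with a later window position is at most $1/q+\sqrt{2CQ\zeta}\le1/Q$. In layer $r$ there are none. Every other window position is the last one to carry its codeword. There are $rM_0$ window positions in all, so
$$M'_1\ge\Big(1-\frac1Q\Big)rM_0\ge(r-\varepsilon)M.\qquad∎$$

## References

[1] O. A. Hanna, Y. H. Ezzeldin, T. Sadjadpour, C. Fragouli and S. Diggavi, "On distributed quantization for classification," arXiv:1911.00216, 2019.

[2] D. Severo, E. Domanovitz and A. Khisti, "Regularized classification-aware quantization," arXiv:2107.09716, 2021.

[3] G. Călinescu, A. Dumitrescu, H. Karloff and P.-J. Wan, "Separating points by axis-parallel lines," *Int. J. Comput. Geom. Appl.*, vol. 15, 2005.

[4] D. R. Gaur, T. Ibaraki and R. Krishnamurti, "Constant ratio approximation algorithms for the rectangle stabbing problem and the rectilinear partitioning problem," *J. Algorithms*, vol. 43, 2002.

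[5] S. Kratsch, T. Masařík, I. Muzi, M. Pilipczuk and M. Sorge, "Optimal discretization is fixed-parameter tractable," *SODA*, 2021.

[6] L. Kozma and J. Tan, "Exact algorithms for optimal discretization," arXiv:2608.25197, 2026.

[7] K. Elbassioni, R. Gajjala and S. Ray, "Tight approximation thresholds for geometric stabbing," arXiv:2607.28062, 2026.

[8] A. Kumar, R. Manokaran, M. Tulsiani and N. K. Vishnoi, "On the optimality of a class of LP-based algorithms," arXiv:0912.1776, 2009.

[9] I. Dinur and S. Safra, "On the hardness of approximating minimum vertex cover," *Ann. of Math.*, vol. 162, 2005.

[10] S. Khot and O. Regev, "Vertex cover might be hard to approximate to within $2-\varepsilon$," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[11] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, vol. 17, 1988.

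[12] S. Khot, "On the power of unique 2-prover 1-round games," *STOC*, 2002.

[13] OpenAI, "The Unique Games Theorem," preprint, github.com/openai/math, September 2026.

[14] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[15] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[16] L. Russo, "On the critical percolation probabilities," *Z. Wahrsch. Verw. Gebiete*, vol. 56, 1981.

[17] E. Friedgut, "Boolean functions with low average sensitivity depend on few coordinates," *Combinatorica*, vol. 18, 1998.
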